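# Path Invariance via Variance Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

English et al. base a two-sample test on the fact that two distributions are equal exactly when their denoisers, or their velocity fields, agree at one Gaussian noise level. The proofs of this fact that we have seen pass to characteristic functions or to moments, and then invoke a uniqueness theorem. We give a proof that needs neither step. By integrating a square, we show that two laws which agree after Gaussian smoothing still agree when the noise variance is halved, and repeating this step removes the noise. The argument is self-contained and requires neither densities nor moments. We also give a short derivation of the accompanying Jeffreys identity without the regularity assumption under which English et al. state it.

## 1 Introduction

Diffusion models and stochastic interpolants [1] represent a distribution through regression fields fitted to noisy copies of its samples. Using these fields for inference requires knowing that they identify the distribution. English et al. [2] join two populations $\rho_0$ and $\rho_1$ through a common Gaussian bottleneck. Their central result, *path invariance* [2, Section 3.3], states that the two halves of this path have the same density, denoiser or velocity at a single noise level if and only if $\rho_0=\rho_1$.

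Most of this statement is routine. The velocity is an affine function of the denoiser, and the denoiser determines the logarithmic gradient of the noisy density. The substance lies in recovering the clean law from the noisy one, which [2] delegates to Lévy's uniqueness theorem for characteristic functions. We prove this step directly. If $m$ is the difference of two laws and $h_v$ is the difference of their densities after smoothing at variance $v$, then

$$
\int h_v(x)^2\,\mathrm{d}x=\int h_{2v}\,\mathrm{d}m .
$$

Agreement at variance $2v$ therefore forces agreement at variance $v$, then at $v/2$, and so on. The idea is borrowed from the folklore proof that the operators of a self-adjoint semigroup are injective. Section 5 discusses this and other earlier work.

We make two contributions: **(i)** we prove path invariance for arbitrary probability measures, using only calculus, Fubini's theorem and dominated convergence (Section 3); and **(ii)** we show that finite second moments alone give finite risk contrasts and the Jeffreys identity of [2], by adapting a known computation for Gaussian channels (Section 4). The proof of the main theorem does not depend on Section 4.

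## 2 Preliminaries

### 2.1 The Gaussian-Bottleneck Interpolant

Let $\rho_0,\rho_1$ be Borel probability measures on $\mathbb{R}^d$, and let $\mathcal{H}_0$ be the hypothesis $\rho_0=\rho_1$. Draw $x_\ell\sim\rho_\ell$ for $\ell\in\{0,1\}$, and an independent $z\sim\mathcal{N}(0,\mathbb{I}_d)$. At distance $s\in(0,\tfrac12)$ from the bottleneck, the two halves of the interpolant in [2] are

$$
x_s^\ell=a_sx_\ell+\sigma_sz,\qquad a_s=\sin^2(\pi s),\qquad \sigma_s=\sqrt{\tfrac12-2s^2}.
$$

With primes denoting derivatives in $s$, we have $a_s,a_s',\sigma_s>0>\sigma_s'$.

We write $\varphi_v(x)=(2\pi v)^{-d/2}e^{-|x|^2/(2v)}$, indexing Gaussian densities by their *variance*. Both $\varphi_v$ and $\nabla\varphi_v(x)=-x\varphi_v(x)/v$ are bounded and continuous.

### 2.2 Denoiser and Velocity Fields

By Bayes' rule, the density of $x_s^\ell$ and the denoiser $\mathbb{E}[x_\ell\mid x_s^\ell=x]$ are

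$$
\zeta_s^\ell(x)=\int\varphi_{\sigma_s^2}(x-a_sy)\,\rho_\ell(\mathrm{d}y)>0,
\qquad
\eta_s^\ell(x)=\frac{1}{\zeta_s^\ell(x)}\int y\,\varphi_{\sigma_s^2}(x-a_sy)\,\rho_\ell(\mathrm{d}y).
\tag{1}
$$

The integrands are bounded in $y$, locally uniformly in $x$, so both functions are finite and continuous for every $\rho_\ell$.

The velocity is the posterior mean $u_s^\ell(x)=\mathbb{E}[a_s'x_\ell+\sigma_s'z\mid x_s^\ell=x]$. Substituting $z=(x-a_sx_\ell)/\sigma_s$ gives

$$
u_s^\ell(x)=\lambda_s\,\eta_s^\ell(x)+\frac{\sigma_s'}{\sigma_s}\,x,
\qquad
\lambda_s=a_s'-a_s\frac{\sigma_s'}{\sigma_s}>0 .
\tag{2}
$$

In [2], the populations are assumed to have densities and finite second moments. In that case, (1) and (2) are exactly the continuous versions of the fields used there.

## 3 An Elementary Proof of Path Invariance

### 3.1 Halving the Variance

**Lemma 1 (Variance halving).** *Let $y_0,y_1$ be random vectors in $\mathbb{R}^d$ independent of $z$, and let $v>0$. If $y_0+\sqrt{2v}\,z$ and $y_1+\sqrt{2v}\,z$ have the same law, then so do $y_0+\sqrt{v}\,z$ and $y_1+\sqrt{v}\,z$.*

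*Proof.* We integrate the squared difference of the two densities. Put $m=\mathrm{Law}(y_0)-\mathrm{Law}(y_1)$. At variance $v$, this difference is the continuous function $h_v(x)=\int\varphi_v(x-y)\,m(\mathrm{d}y)$, and the hypothesis says that $h_{2v}\equiv0$. Completing the square gives

$$
\varphi_v(x-y)\,\varphi_v(x-y')=\varphi_{2v}(y-y')\;\varphi_{v/2}\!\left(x-\tfrac{y+y'}{2}\right),
$$

where the last factor integrates to one in $x$. Since $\varphi_{2v}$ is bounded and $m$ has finite total variation, Fubini's theorem yields

$$
\int h_v(x)^2\,\mathrm{d}x=\iint\varphi_{2v}(y-y')\,m(\mathrm{d}y')\,m(\mathrm{d}y)=\int h_{2v}\,\mathrm{d}m=0 .
\tag{3}
$$

Hence $h_v\equiv0$. ∎

### 3.2 One Noise Level Characterises the Null

**Theorem 2 (Path invariance).** *For any probability measures $\rho_0,\rho_1$ on $\mathbb{R}^d$ and any fixed $s\in(0,\tfrac12)$, the following are equivalent:* **(i)** $\rho_0=\rho_1$; **(ii)** $\zeta_s^0=\zeta_s^1$; **(iii)** $\eta_s^0=\eta_s^1$; **(iv)** $u_s^0=u_s^1$.

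*Proof.* Formula (1) gives (i) ⇒ (iii), and formula (2) gives (iii) ⇔ (iv). It remains to show (iii) ⇒ (ii) ⇒ (i).

For (iii) ⇒ (ii), we differentiate $\zeta_s^\ell$ under the integral, which is allowed because $\nabla\varphi_{\sigma_s^2}$ is bounded. This gives Tweedie's formula [3],

$$
\sigma_s^2\,\nabla\log\zeta_s^\ell(x)=a_s\eta_s^\ell(x)-x .
$$

Under (iii), the ratio $\zeta_s^0/\zeta_s^1$ is therefore constant. The constant is one because both functions are probability densities.

For (ii) ⇒ (i), we apply Lemma 1 repeatedly with $y_\ell=a_sx_\ell$. For every $n\ge0$ and every bounded continuous $f$, we obtain

$$
\mathbb{E}f\big(a_sx_0+2^{-n/2}\sigma_sz\big)=\mathbb{E}f\big(a_sx_1+2^{-n/2}\sigma_sz\big).
$$

Letting $n\to\infty$ gives $\mathbb{E}f(a_sx_0)=\mathbb{E}f(a_sx_1)$ by dominated convergence. Since $a_s>0$, we conclude that $\rho_0=\rho_1$. ∎

### 3.3 Relationship to the Fourier Proof

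Formula (2) and the step (iii) ⇒ (ii) are standard, and both appear in [2]. The simplification concerns (ii) ⇒ (i), where the Fourier proof looks short because it cites the uniqueness theorem. With the usual short proof of that theorem [4, Section XV.3] written out, it has four steps:

1. Compute the characteristic function of the Gaussian, by a contour shift, a differential equation or a power series.
2. Factor the characteristic function of $a_sx_\ell+\sigma_sz$ and cancel the Gaussian factor.
3. Prove a Parseval relation by Fubini's theorem, and combine it with step 1 to recover the smoothed densities at small variances.
4. Let the variance tend to zero.

Steps 1–3 serve only to pass from agreement at one variance to agreement at smaller ones. Identity (3) does this by itself, so our proof replaces them by a completed square and one application of Fubini's theorem, and keeps only step 4. No transform is introduced, and none has to be inverted.

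## 4 Consequences for the Test Statistics

In this section, $\rho_0$ and $\rho_1$ have finite second moments.

### 4.1 Risk Contrasts

For $\omega\in\mathbb{R}^d$, put $\omega_s=a_s\omega+\sigma_sz$. The population denoising contrast of [2] and its signal are

$$
\psi_s^{\mathrm{den}}=|\omega-\eta_s^1(\omega_s)|^2-|\omega-\eta_s^0(\omega_s)|^2,
\qquad
D_s^{\mathrm{den}}=\mathbb{E}_{\omega\sim\rho_0,\,z}\,\psi_s^{\mathrm{den}}-\mathbb{E}_{\omega\sim\rho_1,\,z}\,\psi_s^{\mathrm{den}} .
$$

The signal $D_s^{\mathrm{vel}}$ is defined in the same way from the residuals $a_s'\omega+\sigma_s'z-u_s^\ell(\omega_s)$. As observed in [2], formula (2) shows that these residuals equal $\lambda_s(\omega-\eta_s^\ell(\omega_s))$. Hence $D_s^{\mathrm{vel}}=\lambda_s^2D_s^{\mathrm{den}}$.

One inequality controls the growth of the fields. Let $\langle\cdot\rangle$ denote the average over the posterior law of $y=x_\ell$ given $x_s^\ell=x$. Then

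$$
\big\langle|x-a_sy|^2\big\rangle\le\int|x-a_sy|^2\,\rho_\ell(\mathrm{d}y).
\tag{4}
$$

Indeed, the posterior reweights the prior by a bounded, positive, decreasing function $g$ of $T=|x-a_sy|^2$. For independent copies $T,\widetilde T$ under the prior, $(T-\widetilde T)(g(T)-g(\widetilde T))\le0$. Taking expectations gives $\mathbb{E}[Tg(T)]\le\mathbb{E}T\;\mathbb{E}g(T)$, which is (4).

**Corollary 3 (Finite risk contrasts).** *For every $s\in(0,\tfrac12)$,*

$$
D_s^{\mathrm{den}}=\int|\eta_s^0-\eta_s^1|^2\,(\zeta_s^0+\zeta_s^1)\,\mathrm{d}x<\infty ,
$$

*and this quantity is zero exactly when $\mathcal{H}_0$ holds.*

*Proof.* By (4) and Jensen's inequality, both denoisers grow at most linearly, so all the risks are finite. For $\omega\sim\rho_\ell$, the residual $\omega-\eta_s^\ell(\omega_s)$ is orthogonal to square-integrable functions of $\omega_s$. Pythagoras' theorem then gives

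$$
\mathbb{E}_{\omega\sim\rho_\ell,\,z}\,\psi_s^{\mathrm{den}}=(-1)^\ell\int|\eta_s^0-\eta_s^1|^2\,\zeta_s^\ell\,\mathrm{d}x ,
$$

and subtraction proves the formula. The densities are positive and the denoisers are continuous, so the last claim follows from Theorem 2. ∎

### 4.2 Path Aggregation

In [2, Section 3.5], the next identity is derived from continuity equations, assuming that the divergences may be differentiated under the integral and integrated by parts. That assumption can be dropped. Following the pointwise approach of [5, 6], we hold the observation $\omega$ fixed, so that the only integration by parts is against a Gaussian.

**Proposition 4 (Jeffreys identity).** *For every $S\in(0,\tfrac12)$,*

$$
\int_0^S\frac{a_s}{\lambda_s\sigma_s^2}\,D_s^{\mathrm{vel}}\,\mathrm{d}s
=\int_0^S\frac{\lambda_sa_s}{\sigma_s^2}\,D_s^{\mathrm{den}}\,\mathrm{d}s
=\mathrm{KL}(\zeta_S^0\,\|\,\zeta_S^1)+\mathrm{KL}(\zeta_S^1\,\|\,\zeta_S^0).
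$$

*Proof.* The first equality follows from $D_s^{\mathrm{vel}}=\lambda_s^2D_s^{\mathrm{den}}$. For the second, we differentiate a log-likelihood in the variable $r=r_s=a_s/\sigma_s$, which increases from $0$ to $\infty$ and satisfies $r_sr_s'=\lambda_sa_s/\sigma_s^2$.

Fix $\omega$ and $\ell$. Write $w=y-\omega$ and $M=\int|w|^2\rho_\ell(\mathrm{d}y)$. Since $\omega_s-a_sy=\sigma_s(z-rw)$, we have

$$
L_\ell(r,z):=\log\frac{\zeta_s^\ell(\omega_s)}{\varphi_{\sigma_s^2}(\sigma_sz)}=\log\int\exp\!\big(r\,z\cdot w-\tfrac12r^2|w|^2\big)\,\rho_\ell(\mathrm{d}y).
$$

The normalised integrand is the posterior at $x=\omega_s$, so $e:=\langle w\rangle=\eta_s^\ell(\omega_s)-\omega$. The exponent is at most $|z|^2/2$ and $M<\infty$, so we may differentiate under the integral. This gives $\partial_rL_\ell=z\cdot e-r\langle|w|^2\rangle$ and $\nabla_ze=r(\langle ww^\top\rangle-ee^\top)$, whence

$$
\partial_rL_\ell=(z\cdot e-\operatorname{div}_ze)-r|e|^2 .
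$$

By (4), $r^2\langle|w|^2\rangle\le6|z|^2+4r^2M$. Thus $|e|^2$, $\nabla_ze$ and $\partial_rL_\ell$ are $O(1+|z|^2)$, locally uniformly in $r>0$. The bracket therefore has mean zero by Gaussian integration by parts, and

$$
\frac{\mathrm{d}}{\mathrm{d}r}\,\mathbb{E}_zL_\ell=-r\,\mathbb{E}_z|e|^2 .
$$

Jensen's inequality, in $y$ for the lower bound and in $z$ for the upper bound, gives $-\tfrac12r^2M\le\mathbb{E}_zL_\ell\le0$. In particular, $\mathbb{E}_zL_\ell\to0$ as $r\downarrow0$, and integration yields

$$
\int_0^Sr_sr_s'\;\mathbb{E}_z|\omega-\eta_s^\ell(\omega_s)|^2\,\mathrm{d}s=-\mathbb{E}_zL_\ell(r_S,z)\le\tfrac12r_S^2M .
\tag{5}
$$

Subtracting the case $\ell=0$ from the case $\ell=1$, we obtain

$$
\int_0^Sr_sr_s'\;\mathbb{E}_z\psi_s^{\mathrm{den}}\,\mathrm{d}s=\mathbb{E}_z\log\frac{\zeta_S^0(\omega_S)}{\zeta_S^1(\omega_S)} .
$$

As a function of $\omega$, $M$ is integrable under both populations. By (5) and the bound $L_\ell\le|z|^2/2$, we may therefore average over $\omega$ and apply Fubini's theorem. The right-hand side averages to $\mathrm{KL}(\zeta_S^0\|\zeta_S^1)$ under $\rho_0$, and to $-\mathrm{KL}(\zeta_S^1\|\zeta_S^0)$ under $\rho_1$. The difference of the two averages is the claim. ∎

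## 5 Related Work

**Identifying a law from its denoiser:** That one Gaussian denoiser determines the prior was known before [2]. Dytso, Poor and Shamai [7] attribute the scalar statement to earlier work, for which see Wu and Verdú [8]. They prove it through posterior moments and Carleman's criterion [7, Theorem 2], and treat the vector case by inverting Tweedie's formula. Deng et al. [9, Proposition D.1] obtain the same fact for Gaussian mean-shift fields from a score identity and the non-vanishing of the Gaussian Fourier transform. That argument, which is also the one in [2], is the simplest earlier proof we know, and it is the baseline of Section 3.3. Kazanskii et al. [10] show that agreement of the fields on an open set suffices, quoting the injectivity of Gaussian convolution as their last step.

**Semigroups and kernel discrepancies:** For a self-adjoint semigroup, $\|P_tf\|^2=\langle P_{2t}f,f\rangle$, and it is folklore that iterating this identity proves injectivity. The argument is an elementary relative of the logarithmic convexity method for backward uniqueness [11]. Identity (3) is also familiar in two-sample testing, where it expresses the $L^2$ distance between kernel density estimates [12] as a maximum mean discrepancy [13]. We claim neither the identity nor the halving device as new. Our contribution is to use them to prove path invariance without a uniqueness theorem, which we have not seen done elsewhere.

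**Estimation errors and divergences:** As noted in [2], Proposition 4 symmetrises Verdú's mismatched-estimation identity [14]. Venkat and Weissman [5] give pointwise versions of that identity under finite variance, and also study the scalar coupling in which one noise variable is shared across all levels. The equality in (5) is the integrated form of the pointwise relation of Kong, Brekelmans and Ver Steeg [6]. Gaussian integration by parts is a standard route to such formulas, and (4) is Chebyshev's association inequality. Section 4 assembles these tools to check that the setting of [2] needs no further regularity.

## 6 Discussion and Limitations

Path invariance follows from an affine relation between the fields, one derivative of the smoothed density, and the integral of one square.

**Scope:** Theorem 2 contains the path invariance proposition of [2] in full. It also covers heavy-tailed, discrete and manifold-supported populations. We have not revisited the permutation validity and consistency arguments of [2], which apply unchanged under their stated hypotheses.

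**Exact versus approximate agreement:** Like the original result, Theorem 2 is qualitative. It gives no lower bound on $D_s^{\mathrm{den}}$ in terms of a distance between $\rho_0$ and $\rho_1$, and hence no rate for the power of the test.
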